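# Path Checking for MTL over Two Data Values and over Succinct One-Counter Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metric temporal logic (MTL) and timed propositional temporal logic (TPTL) describe how the values in a data word change. Feng, Lohrey and Quaas proved that path checking is P-complete for MTL and PSPACE-complete for TPTL. They left open the complexity of MTL and of one-register TPTL over deterministic one-counter machines with binary updates. We prove that both problems are PSPACE-complete. Hardness holds for a fixed control graph with 22 states, even for formulas that contain no propositions and compare data values only for equality.

For formulas with binary constants we find the number of states at which hardness begins. MTL is in P for two states and PSPACE-complete for three; one-register TPTL is in P for one state and PSPACE-complete for two. We also show that path checking for MTL is P-complete already on the words $0101\dots01$, for proposition-free until formulas with equality tests only.

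## 1. Introduction

*Linear temporal logic* (LTL) speaks about the order of events. Its extensions MTL [9] and TPTL [1] also speak about numbers attached to events. In MTL, the formula $\varphi\,\mathsf U_I\,\psi$ requires the number at the witness for $\psi$ to differ from the current number by an element of the interval $I$. In TPTL, numbers are stored in registers and compared later. FreezeLTL is the fragment of TPTL in which all comparisons are equality tests. We interpret these logics over *data words*, whose numbers may rise and fall, as they do in the computations of a one-counter machine. See [3, 4] for this setting.

The *path-checking problem* is to evaluate a given formula on a given word. Over finite words it is in NC for LTL [10], and for MTL if the data values are monotonic [2]. Demri, Lazić and Sangnier [3] proved that FreezeLTL is PSPACE-complete over deterministic one-counter machines (DOCMs) with unit updates. Feng, Lohrey and Quaas [5] proved that, over finite and periodic data words, path checking is P-complete for MTL and for the one-register fragment $\mathrm{TPTL}^1$, and PSPACE-complete for TPTL.

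A DOCM with binary updates can take exponentially many steps before it becomes periodic. For these machines, [5] shows that TPTL remains PSPACE-complete. It leaves MTL and $\mathrm{TPTL}^1$ open, and suggests that the simple shape of the computations might allow a polynomial-time algorithm. To our knowledge the question has remained open. The known lower bounds for LTL over compressed words [12] and over nondeterministic succinct one-counter automata [7] concern more general inputs.

In this paper we answer the question and strengthen the lower bounds of [5]. Let $\mathrm{MTL}^=$ be the fragment of MTL whose only nontrivial interval is $[0,0]$. Call a formula *pure* if it contains no propositions.

1. **PSPACE-hardness needs only equality tests and a fixed control graph.** Pure $\mathrm{MTL}^=$ and pure $\mathrm{FreezeLTL}^1$ are PSPACE-complete over binary DOCMs with one particular control graph of 22 states (Theorem 5.7).
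2. **With binary constants, three states suffice.** Over binary DOCMs, pure MTL is PSPACE-complete for three states (Theorem 5.4), and MTL is in P for two (Theorem 4.1). For $\mathrm{TPTL}^1$ the change occurs between one and two states (Proposition 5.6).
3. **P-hardness needs only two data values.** Path checking for pure $\mathrm{MTL}^=$ is P-complete over the words $(01)^m$ (Theorem 5.1). The reduction in [5] uses unboundedly many data values and unbounded constants. It needs only unary modalities, however, whereas ours uses until.

The main difficulty in the first result is that the machine contains a constant number of integers and the formula contains none. We obtain $n$ time scales from ten divisibility tests by *aliasing*: a fast oscillation, sampled at a suitable rate, looks like a slow one. The Chinese remainder theorem lets one oscillation carry two prescribed slow ones. Thus $O(\log n)$ rounds of sampling suffice, and the formulas have polynomial size.

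Several ingredients come from earlier work. Evaluating quantified Boolean formulas on nested blocks of a word goes back to Markey and Schnoebelen [12]. Simulating a circuit by nested formula contexts follows Bundala and Ouaknine [2]; our addition is the crossing of wires. The upper bound represents truth sets by intervals, as Markey and Raskin [11] do for timed paths. Continued fractions, which underlie Theorem 5.4, were used by Nguyen and Pak [13] for hardness with a constant number of integers. Proposition 5.6 is a small modification of [5, Theorem 5.11].

## 2. Temporal Logics and One-Counter Machines

**Data words.** A *word* is a finite or infinite sequence of sets of propositions. A *data word* $w=(P_0,d_0)(P_1,d_1)\dots$ also has a value $d_i\in\mathbb N$ at each position. A sequence of numbers is regarded as a data word without propositions. We write $u(v)^\omega_{+k}$ for $u$ followed by infinitely many copies of $v$, where the values in copy $t=0,1,\dots$ are increased by $tk$. Intervals of positions consist of integers.

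**Metric temporal logic.** Formulas are built from $\mathrm{true}$ and propositions by $\neg$, $\wedge$ and $\mathsf U_I$, where $I\subseteq\mathbb Z$ is an interval. As in [5], until is strict: $(w,i)\models\varphi\,\mathsf U_I\,\psi$ if there is a *witness* $j>i$ such that $(w,j)\models\psi$, $d_j-d_i\in I$, and $\varphi$ holds throughout $(i,j)$. We write $w\models\varphi$ for $(w,0)\models\varphi$.

We omit the subscript $\mathbb Z$ and write $=0$ for $[0,0]$. We use the abbreviations $\mathsf F_I\varphi=\mathrm{true}\,\mathsf U_I\,\varphi$, $\mathsf X_I\varphi=\mathrm{false}\,\mathsf U_I\,\varphi$, $\mathsf G\varphi=\neg\mathsf F\neg\varphi$, and
$$\langle\beta\rangle\varphi=\neg\beta\;\mathsf U\;(\beta\wedge\varphi).$$
The last formula evaluates $\varphi$ at the next position that satisfies $\beta$. LTL allows only the interval $\mathbb Z$, and $\mathrm{MTL}^=$ allows $\mathbb Z$ and $[0,0]$. Constants are written in binary. Formulas are strings, so repeated subformulas are not shared.

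**One-register TPTL.** The logic $\mathrm{TPTL}^1$ extends LTL by two constructs. The formula $x.\varphi$ stores the current value in $x$ and evaluates $\varphi$. The constraint $x\sim c$, with $c\in\mathbb Z$ and ${\sim}\in\{<,\le,=,\ge,>\}$, compares the current value minus the stored value with $c$. In $\mathrm{FreezeLTL}^1$ the only constraint is $x=0$.

Replacing $\varphi\,\mathsf U_I\,\psi$ by $x.(\varphi\,\mathsf U\,(x\in I\wedge\psi))$ translates MTL into $\mathrm{TPTL}^1$, and $\mathrm{MTL}^=$ into $\mathrm{FreezeLTL}^1$. The translation runs in logarithmic space and preserves purity.

**One-counter machines.** A machine $\mathcal A$ has finitely many states, an initial state $q_0$, and edges labelled $\mathsf{zero}$ or $\mathsf{add}(a)$ with $a\in\mathbb Z$. A configuration is a pair $(q,c)$ with $c\in\mathbb N$. A $\mathsf{zero}$-edge is enabled if $c=0$ and leaves $c$ unchanged. An $\mathsf{add}(a)$-edge is enabled if $c+a\ge0$ and adds $a$.

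The machine is a *DOCM* if every configuration reachable from $(q_0,0)$ has at most one successor. Its maximal computation is then a data word $\mathsf{comp}(\mathcal A)$, with the states as propositions. *Model checking* asks whether $\mathsf{comp}(\mathcal A)\models\varphi$. From now on, all updates are written in binary. The *control graph* of $\mathcal A$ is obtained by erasing the numbers $a$.

## 3. Background from Complexity Theory

Our P-hardness result uses logspace reductions, and our PSPACE-hardness results use polynomial-time reductions. We reduce from three problems.

- The value problem for topologically ordered monotone circuits is P-complete [8].
- Truth of quantified Boolean formulas (QBF) is PSPACE-complete [6].
- The following problem, PQSS, is PSPACE-complete ([14]; see [5, Section 5.2]). Given positive binary numbers $a_1,\dots,a_{2n},b$, decide whether
$$\forall y_1\in\{1,a_1\}\ \exists y_2\in\{1,a_2\}\cdots\exists y_{2n}\in\{1,a_{2n}\}:\ \textstyle\sum_i y_i=b.$$

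The following result supplies the membership part of all our completeness statements.

**Theorem 3.1** ([5, Theorems 4.11, 4.12 and 6.6]).

(a) *Path checking for $\mathrm{TPTL}^1$ is in P over explicitly listed finite data words, and over words $u(v)^\omega_{+k}$ with $u,v$ explicitly listed. All numbers may be binary.*

(b) *Model checking TPTL over DOCMs is in PSPACE.*

## 4. An Upper Complexity Bound

**Theorem 4.1.** *Model checking MTL over DOCMs with at most two states is in P.*

We first describe the possible computations.

**Lemma 4.2.** *Given a DOCM with at most two states, one can compute in polynomial time a description of its computation in one of the following forms:*

(a) *a data word as in Theorem 3.1(a);*

(b) *$uD$, $uDv^\omega$ or $u(Dv)^\omega$, where $|u|\le2$, $|v|=1$, and*
$$D=(r,N)(r,N-a)\dots(r,N-Ma)$$
*is given by $r$ and binary numbers $N$, $M$ and $a\ge1$.*

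*For one state, only (a) is needed.*

*Proof.* Suppose the computation takes an $\mathsf{add}$-edge. Every other $\mathsf{add}$-edge from that state has a strictly smaller update, since otherwise it would give a second successor.

If the counter is always zero, there are at most two configurations and (a) applies. Otherwise, let $(p,0)\to(r,N)$ be the first step to a positive value. The prefix $u$ ending in $(p,0)$ repeats no configuration, so $|u|\le2$. The edge $\mathsf{add}(N)$ is always enabled in $p$. If $r=p$, or if $(r,N)$ has no successor, we obtain (a).

Otherwise $(r,N)$ is left by an edge $\mathsf{add}(c)$. If this edge leads to $p$, then $N+c\ge0$ and the two edges alternate forever. If it is a loop with $c\ge0$, it is taken forever. Both cases give (a).

The remaining case is a loop with $c=-a<0$. It produces $D$ with $M=\lfloor N/a\rfloor$. At the end of $D$ no $\mathsf{add}$-edge is enabled. The machine stops, or takes a zero test to $(r,0)$ or to $(p,0)$. These are the three forms in (b). ∎

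*Proof of Theorem 4.1.* By Theorem 3.1(a) we need only consider case (b). Corresponding positions in different copies of $D$ or $v$ have the same suffix. The truth values of a formula $\varphi$ are therefore described by a set $S_\varphi\subseteq[0,M]$ of positions of $D$ and at most three bits for $u$ and $v$.

We store $S_\varphi$ as the list of its maximal intervals, and let $n_\varphi$ be their number. We compute these descriptions bottom-up and show that $n_\varphi\le2|\varphi|$. Atoms need at most one interval. Negation adds at most one, and $n_{\varphi\wedge\psi}\le n_\varphi+n_\psi$.

For $\varphi\,\mathsf U_I\,\psi$, let $J$ be the interval $\{t\in\mathbb Z:-at\in I\}$. Its truth set is $T_1\cup T_2\cup T_3$, according to where the witness lies.

**The witness is in the same copy of $D$.** Write $J\cap[1,\infty)=[l,h]$, possibly with $h=\infty$. If this set is empty, so is $T_1$. Let $\lambda(j)$ be the greatest position of $D$ below $j$ that is outside $S_\varphi$, or $0$ if there is none. Then $j\in S_\psi$ is a witness exactly for the positions in
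$$[\max\{\lambda(j),j-h\},\ j-l].$$

If $l=1$, each maximal interval $[s,t]$ of $S_\psi$ contributes the single interval $[\max\{\lambda(s),s-h\},t-1]$. If $l\ge2$, all witnesses lie in $S_\psi\cap(S_\varphi+1)$, which has at most $n_\varphi+n_\psi$ maximal intervals. On each such interval $[s,t]$ the function $\lambda$ is constant, so the contribution is $[\max\{\lambda(s),s-h\},t-l]$. In both cases $T_1$ has at most $n_\varphi+n_\psi$ intervals.

**The witness is a copy of $v$.** We may take the next copy. Then $i\in T_2$ if and only if $\psi$ holds at $v$, $(i,M]\subseteq S_\varphi$, and the value of $v$ minus $N-ia$ lies in $I$. So $T_2$ is an interval.

**The witness is in a later copy of $D$.** Again we may take the next copy. The set $T_3$ is empty unless the word is $u(Dv)^\omega$ and $\varphi$ holds at $v$, so assume both. If $S_\varphi=[0,M]$, then $T_1\cup T_3=(S_\psi-J)\cap[0,M]$, which has at most $n_\psi$ intervals.

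Otherwise let $y$ and $y'$ be the least and greatest elements of $[0,M]\setminus S_\varphi$. Then
$$T_3=[y',M]\cap\bigl((S_\psi\cap[0,y])-J\bigr),$$
which has at most $n_\psi$ intervals. Suppose that $T_1$ and $T_3$ are both nonempty. Then $J$ contains a positive and a non-positive number. For $j\le y\le y'\le i$, the condition $j-i\in J$ therefore reduces to $j-i\ge\inf J$, and $T_3$ is a single interval.

Altogether there are at most $n_\varphi+n_\psi+2$ intervals. The expressions above compute them in polynomial time.

It remains to compute the bits for $u$ and $v$. It suffices to look for a witness in the rest of $u$ and in the next copies of $D$ and $v$. A witness in $u$ or $v$ is checked directly. For a witness in $D$, we check $\varphi$ at the intervening positions outside $D$. We then intersect $S_\psi$ with the interval determined by $I$ and with $[0,y]$, taking $y=M$ if $S_\varphi=[0,M]$. ∎

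## 5. Lower Complexity Bounds

### 5.1. P-Hardness with Two Data Values

**Theorem 5.1.** *Path checking over the explicitly listed data words $(01)^m$ is P-complete for pure $\mathrm{MTL}^=$ and for pure $\mathrm{FreezeLTL}^1$.*

*Proof.* Consider sequences of instructions that act on bits $b_1,\dots,b_r$:

- $\mathsf{neg}$ negates all bits;
- $\mathsf{or}_i$ replaces $b_{i+1}$ by $b_i\vee b_{i+1}$;
- $\mathsf{swap}_i$ exchanges $b_i$ and $b_{i+1}$.

Given such a program and initial bits, it is P-hard to decide whether $b_r=1$ at the end. To see this, take a monotone circuit with gates $1,\dots,r$ in topological order and output $r$. Initialize input gates to their values, $\vee$-gates to $0$, and $\wedge$-gates to $1$. Process the wires $(g,h)$ in order of increasing $h$. For each wire, move bit $g$ to place $h-1$ by swaps. Execute $\mathsf{or}_{h-1}$ if $h$ is an $\vee$-gate, and $\mathsf{neg},\mathsf{or}_{h-1},\mathsf{neg}$ if it is an $\wedge$-gate. Then undo the swaps.

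Now take a program with $\ell$ instructions. Put $m=8\ell+5r$ and $w=(01)^m$. The *coordinate* of a position is the number of positions after it. A set $S$ of coordinates is defined by the pure formula
$$\chi_S=\bigvee_{c\in S}\mathsf X^c\neg\mathsf X\,\mathrm{true}.$$
For $W\subseteq S$, put
$$K_{S,W}[\varphi]=\neg\chi_W\;\mathsf U\;(\chi_S\wedge\varphi),\qquad
K^=_{S,W}[\varphi]=\neg\chi_W\;\mathsf U_{=0}\;(\chi_S\wedge\varphi).$$
Say that coordinate $q$ *sees* $p\in S$ if $p<q$ and no element of $W$ lies strictly between them. Then $K_{S,W}[\varphi]$ holds at $q$ if and only if $q$ sees a coordinate that satisfies $\varphi$. For $K^=_{S,W}[\varphi]$, that coordinate must also have the parity of $q$.

A formula *stores* $b_1,\dots,b_r$ *at offset* $c$ if its truth value at coordinate $c+5k$ is $b_k$ for every $k$. A suitable $\chi_S$ stores the initial bits at offset $0$. Suppose $\varphi$ stores the current bits at offset $c$. For each instruction we give a formula that stores the new bits at offset $c+8$.

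For $\mathsf{neg}$, take $\neg\mathsf X^8\varphi$. For the other two instructions, let
$$S=\{c+5k:1\le k\le r\},\qquad p=c+5i,\qquad W=S\setminus\{p+5\}.$$

For $\mathsf{or}_i$, take $\mathsf X^7K_{S,W}[\varphi]$. Coordinate $c+5k+1$ sees only $c+5k$, unless $k=i+1$, in which case it sees $p$ and $p+5$.

For $\mathsf{swap}_i$, first let $\psi=K^=_{S,W}[\varphi]$. Put
$$t_i=p+7,\qquad t_{i+1}=p+8,\qquad t_k=c+5k+4\quad(k\ne i,i+1).$$
For $k\ne i,i+1$, coordinate $t_k$ sees only $c+5k$, which has the same parity. So $\psi$ has value $b_k$ there. Both $t_i$ and $t_{i+1}$ see exactly $p$ and $p+5$. By parity, $\psi$ has value $b_{i+1}$ at $t_i$ and value $b_i$ at $t_{i+1}$.

We have $t_k<c+5k+8$ for all $k$, and $c+5k+8\le t_{k+1}$ for $k<r$. Hence, for $T=\{t_1,\dots,t_r\}$, the formula $K_{T,T}[\psi]$ stores the swapped bits at offset $c+8$.

Let $\varphi_\ell$ be the formula obtained after all instructions. All coordinates used are at most $m$, and the final value of $b_r$ is at coordinate $m$. So this value is $1$ if and only if $w\models\mathsf X^{m-1}\varphi_\ell$. Each step uses the previous formula once, inside a context determined by $r$, the instruction and its index. The result therefore has polynomial size and can be printed in logarithmic space. ∎

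If all data values are equal, an until formula either ignores its interval or is false. Path checking over such finite words is in NC by [10]. So two data values are optimal unless $\mathrm{NC}=\mathrm P$.

### 5.2. Quantified Boolean Formulas on Periodic Words

Both PSPACE-hardness proofs for MTL evaluate a QBF in LTL on a periodic word, and then reproduce a long prefix of that word with a DOCM. We begin with the steps they share.

Let $w$ be an infinite word, and let $\beta_0,\dots,\beta_n,\nu_1,\dots,\nu_n$ be LTL formulas, where $n\ge1$. Let $B_i$ be the set of positions satisfying $\beta_i$. These formulas form an *$n$-ladder* on $w$ if every $B_i$ is infinite and, for all $1\le i\le n$ and all consecutive elements $s<t$ of $B_{i-1}$:

- **(L1)** each $\nu_k$ with $k<i$ has a constant truth value on $[s,t)$;
- **(L2)** $\nu_i$ takes both truth values on $B_i\cap(s,t)$.

For a closed QBF $\Phi=Q_1x_1\dots Q_nx_n\,\phi$, let $\Psi_n$ be $\phi$ with each $x_k$ replaced by $\nu_k$. Define
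$$\Psi_{i-1}=\begin{cases}
\neg\beta_{i-1}\;\mathsf U\;(\neg\beta_{i-1}\wedge\beta_i\wedge\Psi_i)&\text{if }Q_i=\exists,\\
\neg\bigl(\neg\beta_{i-1}\;\mathsf U\;(\neg\beta_{i-1}\wedge\beta_i\wedge\neg\Psi_i)\bigr)&\text{if }Q_i=\forall,
\end{cases}$$
and put $\Phi^*=\langle\beta_0\rangle\Psi_0$. The size of $\Phi^*$ is polynomial in the sizes of $\Phi$ and the ladder.

**Lemma 5.2.** *For an $n$-ladder on $w$, the QBF $\Phi$ is true if and only if $w\models\Phi^*$.*

*Proof.* We show the following by downward induction on $i$. For $s\in B_i$, the formula $\Psi_i$ holds at $s$ if and only if $Q_{i+1}x_{i+1}\dots Q_nx_n\,\phi$ is true when each $x_k$ with $k\le i$ receives the value of $\nu_k$ at $s$.

This is clear for $i=n$. Let $s<t$ be consecutive in $B_{i-1}$. At $s$, the formula $\Psi_{i-1}$ says that some position, respectively every position, of $B_i\cap(s,t)$ satisfies $\Psi_i$. By (L1), these positions assign the same values to $x_1,\dots,x_{i-1}$ as $s$ does. By (L2), they assign both values to $x_i$. This proves the induction step, and the case $i=0$ gives the lemma. ∎

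An LTL formula is *guarded* on $w$ if the left argument of each until in it is false somewhere in $w$. Here $\mathsf X$ counts as an until. If the formulas of a ladder are guarded, so is $\Phi^*$.

**Lemma 5.3.** *Let $w=v^\omega$ with $|v|=L$. Let $\varphi$ be guarded on $w$, with until nesting depth $\rho$. Let $w'$ be a data word with more than $\rho L$ positions. Suppose that for each proposition $p$ there is an MTL formula $\theta_p$ with*
$$(w,j)\models p\iff(w',j)\models\theta_p\qquad(0\le j\le\rho L).$$
*Then $w\models\varphi$ if and only if $w'\models\varphi[\theta]$, where $\varphi[\theta]$ results from replacing each $p$ by $\theta_p$.*

*Proof.* We show by induction that a subformula of depth $\rho'$ agrees with its translation at all $j\le(\rho-\rho')L$. Only until needs an argument. Its two arguments agree with their translations on $(j,j+L]$. By periodicity, the left argument is false somewhere in that interval. So in both words every witness for $j$ lies in $(j,j+L]$. ∎

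### 5.3. PSPACE-Hardness with Three States

**Theorem 5.4.** *Model checking pure MTL over DOCMs with three states is PSPACE-complete. Hardness holds for machines with the edges*
$$q_0\xrightarrow{\mathsf{add}(N)}q_1,\qquad q_1\xrightarrow{\mathsf{add}(-a)}q_1,\qquad q_1\xrightarrow{\mathsf{zero}}q_2,\qquad q_2\xrightarrow{\mathsf{add}(b)}q_2,$$
*where $N,a,b>0$.*

During the countdown, a formula can inspect the counter modulo $b$ by looking ahead to the final loop. We choose $a$ and $b$ so that these residues are evenly spread at every scale.

Let $u_0=0,u_1=1,u_2=1,\dots$ be the Fibonacci numbers. Fix $m\ge3$, and put $a=u_{m-1}$, $b=u_m$ and $r(j)=ja\bmod b$. The next lemma is classical Diophantine approximation; we include a proof to fix the constants.

**Lemma 5.5.** *Let $1\le k<m$.*

(i) *If $j\ne j'$ and $r(j),r(j')<u_{m-k}$, then $|j-j'|\ge u_{k+1}$.*

(ii) *Let $[y,y+u_{m-k+5})\subseteq[0,b)$. Among any $u_k$ consecutive positions there is a $j$ with $r(j)$ in this interval.*

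*Proof.* Induction on $k$ gives
$$e_k:=u_ka-u_{k-1}b=(-1)^{k-1}u_{m-k}\qquad(1\le k\le m).$$

(i) Put $t=|j-j'|$ and suppose $t<u_{k+1}$. There is an integer $s$ with $|ta-sb|<u_{m-k}$. Since $u_k^2-u_{k-1}u_{k+1}=\pm1$, there are integers $x,x'$ with
$$(t,s)=x(u_k,u_{k-1})+x'(u_{k+1},u_k).$$
From $0<t<u_{k+1}$ we get $x\ne0$ and $xx'\le0$. Also $e_ke_{k+1}\le0$. Hence
$$|ta-sb|=|xe_k+x'e_{k+1}|\ge|e_k|=u_{m-k},$$
a contradiction.

(ii) Put $q=u_k$. The identity $u_m=u_ku_{m-k+1}+u_{k-1}u_{m-k}$ gives
$$qu_{m-k}\le b\le qu_{m-k+2}.$$
Thus $|a/b-u_{k-1}/q|=u_{m-k}/(qb)\le1/q^2$. For $0\le t<q$, the number $ta/b$ is therefore at distance less than $1/q$ from $tu_{k-1}/q$. The latter numbers run through all multiples of $1/q$ modulo $1$, because $u_{k-1}$ and $q$ are coprime.

So, for every $j$, the points $(j+t)a/b$ with $0\le t<q$ meet every half-open arc of length at least $3/q$ in $\mathbb R/\mathbb Z$. Finally, $3b/q\le3u_{m-k+2}\le u_{m-k+5}$. ∎

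*Proof of Theorem 5.4.* Given a QBF $\Phi$ with $n$ variables, take $m=8n+2$. For each threshold $c$ used below, let the proposition $p_c$ hold at $j$ if and only if $r(j)<c$. This defines a word $w$ of period $b$. Put
$$\beta_i=p_{u_{8i+1}},\qquad\nu_i=\langle\beta_i\rangle\,p_{u_{8i}}.$$
We have $B_0\subseteq\dots\subseteq B_n$, and $B_0$ contains all multiples of $b$. In particular, these formulas are guarded.

Let $s<t$ be consecutive in $B_{i-1}$. For $k<i$ there is no element of $B_k$ in $(s,t)$, which proves (L1).

For (L2), put $k=8(n-i)+8$ and $H=u_k$. Lemma 5.5(i), applied to $k+1$, gives $t-s\ge u_{k+2}>2H$. The intervals $[0,u_{8i})$ and $[u_{8i},u_{8i+1})$ both have length at least $u_{8i-1}=u_{m-k+5}$. By Lemma 5.5(ii), any $H$ consecutive positions contain an element of $B_i$ that satisfies $p_{u_{8i}}$ and one that does not.

Choose $j\in B_i\cap(s,s+H]$, and choose elements of both kinds in $(j,j+H]$. Their predecessors in $B_i$ lie in $(s,t)$ and give $\nu_i$ both truth values. So we have a ladder.

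Let $\rho$ be the until depth of $\Phi^*$, and let $\mathcal A$ be the machine in the theorem with $N=(\rho+1)ab$. Its computation is $(q_0,0)\,w'$, where
$$w'=(q_1,N)(q_1,N-a)\dots(q_1,0)(q_2,0)(q_2,b)(q_2,2b)\dots$$
In $w'$, the formula $\mathsf X_{[1,\infty)}\mathrm{true}$ holds exactly in state $q_2$. For $j\le\rho b$, position $j$ has value $N-ja$. The least multiple of $b$ that is at least this value exceeds it by $r(j)$. So we can use
$$\theta_{p_c}=\mathsf F_{[0,c-1]}\,\mathsf X_{[1,\infty)}\mathrm{true}$$
in Lemma 5.3. With Lemma 5.2, it follows that $\Phi$ is true if and only if $\mathsf{comp}(\mathcal A)\models\mathsf X\,\Phi^*[\theta]$. The formula is pure, and the construction takes polynomial time. ∎

A register saves one further state.

**Proposition 5.6.** *Model checking $\mathrm{TPTL}^1$ is in P over DOCMs with one state, and PSPACE-complete over DOCMs with two states.*

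*Proof.* The first claim follows from Lemma 4.2 and Theorem 3.1(a). For the second we adapt [5, Theorem 5.11], using the end of the word in place of its second register.

Given a PQSS instance, let $N=b+1+\sum_ia_i$. Take the two-state machine that adds $N$ once and then counts down to zero in steps of one. Define
$$\varphi_i=\begin{cases}
x.\mathsf G\bigl((x=-1\vee x=-a_i)\to\varphi_{i+1}\bigr)&\text{for odd }i<2n,\\
x.\mathsf F\bigl((x=-1\vee x=-a_i)\wedge\varphi_{i+1}\bigr)&\text{for even }i\le2n,\\
x.\mathsf F(x=b-N\wedge\neg\mathsf X\,\mathrm{true})&\text{for }i=2n+1.
\end{cases}$$
Starting from value $N$, choices with sum $s$ lead to the position with value $N-s>0$. There $\varphi_{2n+1}$ holds if and only if $s=b$. So the computation satisfies $\mathsf X\varphi_1$ exactly for positive instances. ∎

### 5.4. PSPACE-Hardness with Equality Tests Only

**Theorem 5.7.** *There is a control graph with 22 states such that model checking over DOCMs with this control graph is PSPACE-complete for pure $\mathrm{MTL}^=$ and for pure $\mathrm{FreezeLTL}^1$. Hardness holds for machines whose computation is finite.*

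The proof builds a ladder from ten divisibility predicates. We need some notions and three lemmas first.

**Waves.** Fix an infinite word $w$ and an integer $L\ge1$. We think of position $j$ as time $j/L$. For an integer $f\ge1$, let
$$Z_f=\Bigl\{\frac{2t+1}{4f}:t\in\mathbb Z\Bigr\}$$
be the set of zeros of $z\mapsto\cos(2\pi fz)$.

An LTL formula $\sigma$ is an *$(f,\varepsilon)$-wave* if there is a nondecreasing map $\tau:\mathbb N\to\mathbb R\setminus Z_f$ such that, for all $j$,
$$|\tau(j)-j/L|\le\varepsilon\qquad\text{and}\qquad(w,j)\models\sigma\iff\cos(2\pi f\tau(j))>0.$$
A *switch* of $\sigma$ is a position satisfying
$$\mathrm{sw}(\sigma)=(\sigma\wedge\neg\mathsf X\sigma)\vee(\neg\sigma\wedge\mathsf X\sigma).$$

**Lemma 5.8.** *Let $\sigma$ be an $(f,\varepsilon)$-wave with $1/L\le\varepsilon<1/(6f)$. There is an increasing bijection $j\mapsto z(j)$ from the switches of $\sigma$ to the positive elements of $Z_f$ such that $|z(j)-j/L|\le2\varepsilon$.*

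*Proof.* The interval $(\tau(j),\tau(j+1))$ has length at most $3\varepsilon<1/(2f)$. It therefore contains at most one element of $Z_f$, and it contains one exactly when $j$ is a switch. Call that element $z(j)$. It lies between $j/L-\varepsilon$ and $j/L+2\varepsilon$. Since $|\tau(0)|<1/(4f)$ and $\tau$ is unbounded and avoids $Z_f$, the elements obtained are exactly the positive ones. ∎

The next lemma shows that LTL can carry out aliasing. The error of the resulting wave depends only on the sampling frequency, so errors do not accumulate.

**Lemma 5.9.** *Let $f,g,h$ be positive integers with $f\equiv h\pmod{4g}$. Suppose that $f$ and $g$ have different 2-adic valuations and that $1/L\le\varepsilon<1/(12fg)$. If $\sigma$ is an $(f,\varepsilon)$-wave and $\gamma$ is a $(g,\varepsilon)$-wave, then $\langle\mathrm{sw}(\gamma)\rangle\sigma$ is an $(h,1/g)$-wave.*

*Proof.* Apply Lemma 5.8 to $\gamma$. For a position $i$, let $j$ be the first switch of $\gamma$ after $i$, and put $\tau'(i)=z=z(j)$. The map $\tau'$ is nondecreasing, and $z\ge i/L-2\varepsilon$.

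The preceding zero $z-1/(2g)$ is either negative or belongs to a switch at a position at most $i$. In both cases it is at most $i/L+2\varepsilon$. Consequently,
$$|\tau'(i)-i/L|\le\frac1{2g}+2\varepsilon\le\frac1g.$$

The difference between an element of $Z_f$ and an element of $Z_g$ has the form
$$\frac{(2t+1)g-(2t'+1)f}{4fg}.$$
The numerator is nonzero because the valuations differ. So $z$ is at distance at least $1/(4fg)>3\varepsilon$ from $Z_f$. If $\tau$ is the map belonging to $\sigma$, then $|\tau(j)-z|\le3\varepsilon$. Hence $\cos(2\pi f\tau(j))$ and $\cos(2\pi fz)$ are nonzero and have the same sign.

Finally, $4gz$ is an integer, so $(f-h)z$ is an integer and $\cos(2\pi fz)=\cos(2\pi hz)$. Thus $z\notin Z_h$, and $\sigma$ holds at $j$ if and only if $\cos(2\pi h\tau'(i))>0$. ∎

**Lemma 5.10.** *Given $n\ge1$, one can compute in time polynomial in $n$ a binary number $L$, positive divisors $k_1,\dots,k_{10}$ of $L$, and a guarded $n$-ladder on the word $w$ defined by*
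$$(w,j)\models\delta_t\iff k_t\mid j\qquad(1\le t\le10).$$

*Proof.* Let $d=\lceil\log_2n\rceil$. We construct waves on levels $0,\dots,d$, with $m_\ell=2^\ell+4$ waves on level $\ell$. The first two waves of a level are used to sample each of the others. This gives $2(m_\ell-2)=m_{\ell+1}$ waves on the next level.

**Frequencies.** We choose the frequencies from the last level to the first. Put
$$E_d=4^{d+m_d+2},\qquad E_\ell=E_{\ell+1}^6\quad(\ell<d),\qquad f_{d,i}=4^{d+i}\quad(0\le i<m_d).$$
We maintain that every $f_{\ell,i}$ is a positive multiple of $4^\ell$.

Suppose level $\ell+1$ is defined, and write $E=E_{\ell+1}$. The numbers $G_0=E+1$ and $G_1=E+3$ are odd and coprime. Set $f_{\ell,a}=4^\ell G_a$ for $a\in\{0,1\}$. For $2\le i<m_\ell$, use the Chinese remainder theorem to choose $y\in[1,G_0G_1]$ with
$$y\equiv f_{\ell+1,\,2i-4+a}\,/\,4^{\ell+1}\pmod{G_a}\qquad(a=0,1),$$
and set $f_{\ell,i}=4^{\ell+1}y$. The indices $2i-4+a$ enumerate $0,\dots,m_{\ell+1}-1$.

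For $i\ge2$ and $a\in\{0,1\}$, the numbers $f_{\ell,i}$ and $f_{\ell,a}$ have different 2-adic valuations, and
$$f_{\ell,i}\equiv f_{\ell+1,\,2i-4+a}\pmod{4f_{\ell,a}}.\tag{1}$$
Since $E\ge4^{d+7}$, we also have $E<f_{\ell,a}\le E^2$ and $f_{\ell,i}\le E^3$. Therefore
$$12f_{\ell,i}f_{\ell,a}<E_\ell\qquad\text{and}\qquad f_{\ell,a}>E_{\ell+1}.\tag{2}$$

Level $0$ has five frequencies. Put
$$L=4E_0\prod_{i=0}^4f_{0,i},\qquad R_i=\frac{L}{4f_{0,i}},\qquad k_{2i+1}=R_i,\qquad k_{2i+2}=4R_i\qquad(0\le i\le4).$$
All ten numbers $k_t$ divide $L$, and $L\ge E_\ell$ for every $\ell$.

**Formulas.** We construct an $(f_{\ell,i},1/E_\ell)$-wave $\sigma_{\ell,i}$ for all $\ell$ and $i$. On level $0$, let
$$\sigma_{0,i}=\langle\delta_{2i+1}\rangle\bigl(\delta_{2i+2}\vee\langle\delta_{2i+1}\rangle^3\,\delta_{2i+2}\bigr).$$
At $j$, this says that the next multiple of $R_i$ is congruent to $0$ or $R_i$ modulo $4R_i$. Equivalently, $\lfloor j/R_i\rfloor$ is congruent to $3$ or $0$ modulo $4$. This is the condition $\cos(2\pi f_{0,i}\tau(j))>0$ for $\tau(j)=(j+\tfrac12)/L$. The map $\tau$ avoids $Z_{f_{0,i}}$, whose elements are multiples of $1/L$. So $\sigma_{0,i}$ is a wave as required.

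For $\ell<d$, $2\le i<m_\ell$ and $a\in\{0,1\}$, let
$$\sigma_{\ell+1,\,2i-4+a}=\langle\mathrm{sw}(\sigma_{\ell,a})\rangle\,\sigma_{\ell,i}.$$
By (1), (2) and Lemma 5.9, this is a wave with the required parameters. Every until in these formulas comes from $\mathsf X$, or from $\langle\beta\rangle$ with a formula $\beta$ that holds somewhere. So the formulas are guarded.

**The ladder.** For $0\le i\le n$, write $\sigma_i=\sigma_{d,i}$ and $h_i=4^{d+i}$. Define
$$\beta_i=\mathrm{sw}(\sigma_0)\vee\dots\vee\mathrm{sw}(\sigma_i),\qquad\nu_i=\mathsf X\sigma_i.$$
The sets $Z_{h_0},\dots,Z_{h_n}$ are pairwise disjoint and consist of multiples of $1/(4h_n)$. Moreover, $4/E_d<1/(4h_n)$. By Lemma 5.8, the switches of $\sigma_0,\dots,\sigma_n$ are therefore pairwise distinct and occur in the same order as their zeros. Each $B_i$ is infinite.

Let $s<t$ be consecutive in $B_{i-1}$. For $k<i$, the wave $\sigma_k$ has no switch in $(s,t)$, so it is constant on $[s+1,t]$. This is (L1).

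The zeros $z<z'$ belonging to $s$ and $t$ are multiples of $1/(4h_{i-1})=1/h_i$. Hence $z+1/(4h_i)$ and $z+3/(4h_i)$ are consecutive elements of $Z_{h_i}$ strictly between them. They give two consecutive switches of $\sigma_i$ in $(s,t)$. At these switches $\mathsf X\sigma_i$ has opposite truth values. This is (L2).

**Size.** Each level multiplies the maximal formula size by at most an absolute constant. Since $d=\lceil\log_2n\rceil$, all formulas have size $n^{O(1)}$. Likewise $\log E_0=6^d\log E_d=n^{O(1)}$, so all numbers have polynomially many bits. There are $O(n)$ frequencies, each computable in polynomial time. ∎

*Proof of Theorem 5.7.* Given a QBF $\Phi$ with $n$ variables, apply Lemma 5.10 and form $\Phi^*$. The word $w$ has period $L$. Let $\rho$ be the until depth of $\Phi^*$, and put $N=(\rho+1)L$ and $k_0=1$.

The machine $\mathcal A$ has states $q_i,r_i$ for $0\le i\le10$. Its edges are
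$$q_i\xrightarrow{\mathsf{add}(N)}r_i,\qquad r_i\xrightarrow{\mathsf{add}(-k_i)}r_i\qquad(0\le i\le10),$$
together with $r_i\xrightarrow{\mathsf{zero}}q_{i+1}$ for $i<10$. It is deterministic, and its control graph does not depend on $\Phi$. Every $k_i$ divides $N$, so the computation consists of the eleven finite blocks
$$(q_i,0)(r_i,N)(r_i,N-k_i)\dots(r_i,0)\qquad(i=0,\dots,10).$$

The formula $\mathsf X_{=0}\mathrm{true}$ holds exactly at the last positions of blocks $0,\dots,9$. Define
$$\zeta_0=\mathrm{true},\qquad\zeta_{c+1}=\mathsf F\bigl((\mathsf X_{=0}\mathrm{true})\wedge\zeta_c\bigr).$$
Thus $\zeta_c$ says that at least $c$ such positions lie ahead. A position with positive value belongs to block $t$ if and only if it satisfies $\zeta_{10-t}\wedge\neg\zeta_{11-t}$. For $1\le t\le10$, put
$$\theta_{\delta_t}=\mathsf F_{=0}(\zeta_{10-t}\wedge\neg\zeta_{11-t}).$$

Let $w'$ be the computation without its first position. For $j\le\rho L$, position $j$ of $w'$ lies in block $0$ and has value $N-j>0$. It satisfies $\theta_{\delta_t}$ if and only if $N-j$ occurs in block $t$, that is, if and only if $k_t\mid j$.

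By Lemmas 5.2 and 5.3, $\Phi$ is true if and only if $\mathsf{comp}(\mathcal A)\models\mathsf X\,\Phi^*[\theta]$. This is a pure $\mathrm{MTL}^=$ formula, and the reduction takes polynomial time. The translation from Section 2 gives the result for $\mathrm{FreezeLTL}^1$. ∎

## 6. Summary and Open Problems

The table lists our results for DOCMs with binary updates. In the first two rows, formulas may contain binary constants.

| Logic | In P | PSPACE-complete |
|---|---|---|
| $\mathrm{TPTL}^1$ | 1 state | 2 or more states |
| MTL | at most 2 states | 3 or more states |
| pure $\mathrm{MTL}^=$ | at most 2 states | 22 or more states |

With unary updates, all three logics are in P for any number of states [5]. For explicitly listed finite data words, path checking for MTL is in NC with one data value and P-complete with two.

We have not determined the least number of states for which $\mathrm{MTL}^=$ or $\mathrm{FreezeLTL}^1$ is PSPACE-hard. A related question is how many divisibility predicates Lemma 5.10 needs. Finally, our reductions for MTL rely on the binary until modality. We do not know whether the fragment with only $\mathsf F_I$ and $\mathsf X_I$ is PSPACE-hard for three states.

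## References

1. R. Alur and T. A. Henzinger. A really temporal logic. *J. ACM* 41(1), 1994.
2. D. Bundala and J. Ouaknine. On the complexity of temporal-logic path checking. *ICALP* 2014. arXiv:1312.7603.
3. S. Demri, R. Lazić and A. Sangnier. Model checking memoryful linear-time logics over one-counter automata. *Theoret. Comput. Sci.* 411, 2010.
4. S. Feng, C. Carapelle, O. Fernández Gil and K. Quaas. MTL and TPTL for one-counter machines: expressiveness, model checking, and satisfiability. *ACM Trans. Comput. Log.* 21(2), 2020.
5. S. Feng, M. Lohrey and K. Quaas. Path checking for MTL and TPTL over data words. *Log. Methods Comput. Sci.* 13(3:19), 2017. arXiv:1412.3644.
6. M. R. Garey and D. S. Johnson. *Computers and Intractability.* Freeman, 1979.
7. S. Göller, C. Haase, J. Ouaknine and J. Worrell. Model checking succinct and parametric one-counter automata. *ICALP* 2010.
8. R. Greenlaw, H. J. Hoover and W. L. Ruzzo. *Limits to Parallel Computation: P-Completeness Theory.* Oxford University Press, 1995.
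9. R. Koymans. Specifying real-time properties with metric temporal logic. *Real-Time Systems* 2(4), 1990.
10. L. Kuhtz and B. Finkbeiner. LTL path checking is efficiently parallelizable. *ICALP* 2009.
11. N. Markey and J.-F. Raskin. Model checking restricted sets of timed paths. *Theoret. Comput. Sci.* 358, 2006.
12. N. Markey and Ph. Schnoebelen. Model checking a path. *CONCUR* 2003.
13. D. Nguyen and I. Pak. Short Presburger arithmetic is hard. *FOCS* 2017.
14. S. Travers. The complexity of membership problems for circuits over sets of integers. *Theoret. Comput. Sci.* 369, 2006.
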